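\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,fullpage}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\erf}{erf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\vct}[1]{\bm{#1}}
\newcommand{\uv}[1]{\hat{\bm{#1}}}
\newcommand{\A}{\bm{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{An elementary analysis of one-bit compressive sensing\\ with norm estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Knudson, Saab and Ward proved that a linear program recovers the direction and the length of every bounded, effectively sparse vector $\vct x$ from the bits $\sign(\ip{\vct a_i,\vct x}+b_i)$, where $\vct a_i$ and $b_i$ are Gaussian. Their proof is a reduction to a theorem of Plan and Vershynin. We give a short proof of both theorems from first principles. It consists of Chernoff bounds for fixed vectors, a union bound over one explicit finite set, and the formula for the variance of a sample mean. The failure probability is that of the original theorem, and the number of measurements is smaller. We also reprove the guarantees of Knudson, Saab and Ward for estimating $\|\vct x\|_2$ from a constant threshold, with Hoeffding's inequality as the only probabilistic tool.
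\end{abstract}

\section{Introduction}

In one-bit compressive sensing \cite{BB}, a signal $\vct x\in\R^n$ with few significant coordinates is to be reconstructed from the signs of $m$ linear measurements. These signs do not change when $\vct x$ is multiplied by a positive number, so they determine at most its direction. Knudson, Saab and Ward \cite{KSW} showed that the length can be recovered too, if known shifts are added before the signs are taken. This paper gives a simple and complete proof of their result.

\subsection{Measurement Model and Objectives}

Let $1\le s\le n$, and call $\vct x\in\R^n$ \emph{effectively $s$-sparse} if $\|\vct x\|_1\le\sqrt s\,\|\vct x\|_2$. The data are
\begin{equation}\label{model}
y_i=\sign(\ip{\vct a_i,\vct x}+b_i),\qquad i=1,\dots,m,
\end{equation}
where $\sign(0)=1$, the $\vct a_i$ are standard Gaussian vectors, $b_i\sim\mathcal N(0,\tau^2)$, and all of these are independent. The decoder of \cite{KSW} computes a solution $(\vct x^\sharp,t^\sharp)$ of
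\begin{equation}\label{LP}
\min_{\vct x'\in\R^n,\ t\in\R}\|(\vct x',t)\|_1\quad\text{subject to}\quad
\begin{cases}
\sum_{i=1}^m|\ip{\vct a_i,\vct x'}+tb_i/\tau|=m,\\[2pt]
y_i\,(\ip{\vct a_i,\vct x'}+tb_i/\tau)\ge0\quad\text{for all }i,
\end{cases}
\end{equation}
and returns $\tau\vct x^\sharp/t^\sharp$.\footnote{We write agreement of signs as a closed constraint, as in \cite{PV}. The proof applies unchanged to any minimizer under literal equality of signs.} The task is to bound its error for all admissible signals at once. As a secondary topic we consider the constant shifts $b_i=-\tau$, for which only $\|\vct x\|_2$ is sought.

\subsection{Prior Work}\label{sec:prior}

The main theorem of \cite{KSW} reads as follows.

\begin{theorem}[Theorem 4 of \cite{KSW}]\label{thm:KSW}
Let $\tau,R>0$ and $0<\delta<\min\{1,\tau/2\}$, and put $M=\sqrt{R^2+\tau^2}$. Suppose that $m\ge C(M/\delta)^5s\log^2(2n/s)$. Then, outside an event of probability $C\exp(-c\delta m/M)$, the solution of \eqref{LP} obeys $\|\tau\vct x^\sharp/t^\sharp-\vct x\|_2\le4M\delta/\tau$ for every effectively $s$-sparse $\vct x$ with $\|\vct x\|_2\le R$.
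\end{theorem}

The proof in \cite{KSW} regards \eqref{model} as unshifted measurements of $(\vct x,\tau)$ and quotes \cite[Theorem 1.1]{PV}, which recovers the direction of this vector to accuracy $\eta=\delta/M$. The difficulty lies in the quoted theorem. We know of two approaches to it.

{\bf Hyperplane tessellations.} Plan and Vershynin \cite{PV} show that random hyperplanes cut the effectively sparse part of the sphere into small cells. They estimate the entropy of this set, separate the points of a net, and control the offsets from the net by a uniform deviation inequality. A second argument, which counts the vertices of the linear program, shows that its solution is effectively sparse. Baraniuk et al.\ \cite[Theorem 6]{BFNPW} shortened the second argument by using an $\ell_1/\ell_2$ restricted isometry property (RIP), and saved a logarithm. Oymak and Recht \cite{OR} sharpened the first by using Sudakov's and Slepian's inequalities together with Gaussian concentration.

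{\bf Restricted isometries alone.} Foucart \cite[Theorem 8]{Foucart} (see also \cite[Section 4]{DJR}) found a brief deterministic derivation of the error bound from an $\ell_1/\ell_2$ RIP on all effectively sparse vectors. The RIP has to be proved separately, with distortion of order $\eta^2$. Such a distortion is exceeded with probability $\exp(-O(\eta^4m))$ even at one fixed vector, so this route does not give the bound $\exp(-c\eta m)$ of Theorem \ref{thm:KSW}.

\subsection{Contributions of this paper}

\begin{itemize}
\item {\bf\emph{Augmented convex programming.}} Theorem \ref{thm:main} contains Theorem \ref{thm:KSW}. The approaches above need the measurement matrix $\A$ to behave well on an infinite set, such as the set of all offsets from a net. We avoid this by choosing the approximating point \emph{after} seeing $\A$. Maurey's sampling argument finds, in a fixed finite set, a point $\vct q$ for which both $\vct v-\vct q$ and $\A(\vct v-\vct q)$ are small, and it needs only a bound on the columns of $\A$. We also rescale the solution of the program to have the same $\ell_1$ norm as the signal. Both vectors can then be approximated from the same finite set, and the effective sparsity of the solution reduces to the single line \eqref{chain}. No entropy estimate by volume, RIP, symmetrization, comparison inequality or concentration of measure is needed.

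\item {\bf\emph{Empirical distribution function.}} Theorem \ref{thm:edf} gives the norm estimates of \cite[Theorems 10 and 11]{KSW}; Remark \ref{rem:edf} corrects a degenerate case of the latter. The original uniform proof combines a net, the RIP and several auxiliary thresholds. We use instead the fact that the shortest and the longest vector of a quantization cell are each determined by at most $s$ measurements.
\end{itemize}

\subsection{Related work}

The individual ingredients have earlier sources. Lemma \ref{lem:maurey} is Maurey's empirical method \cite{Pisier}. The closest earlier work is that of Chinot, Kuchelmeister, L\"offler and van de Geer \cite{CKLG}, who used this method in place of the net argument of \cite{DM} to obtain tessellations by heavy-tailed measurements. Their recovery guarantees have a better power of the accuracy, but they carry extra logarithms and a polynomially small failure probability. Lemma \ref{lem:fixed}(b) is a variant of the separation with margin in \cite[Section 4.2]{PV}. Comparing $\|\A\,\cdot\,\|_1$ at the signal and at the solution is the idea of \cite[Theorem 6]{BFNPW}, and the passage from $\vct x$ to $(\vct x,\tau)$ is from \cite{KSW}. The proof of Theorem \ref{thm:edf} is a sample compression argument in the sense of Littlestone and Warmuth \cite{LW}. A bound of the same kind also follows from Vapnik--Chervonenkis theory and the dimension estimates in \cite{AV}.

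\section{Preliminaries}

The letters $C$ and $c$ stand for positive absolute constants, and $g$ for an $\mathcal N(0,1)$ variable with distribution function $\Phi$. A \emph{Gaussian matrix} has independent $\mathcal N(0,1)$ entries. For $\vct v\ne0$ we write $\uv v=\vct v/\|\vct v\|_2$. Since $\uv v$ and $\uv q$ both lie within $\|\vct v-\vct q\|_2/\|\vct q\|_2$ of $\vct v/\|\vct q\|_2$, we have
\begin{equation}\label{normalize}
\|\uv v-\uv q\|_2\le2\|\vct v-\vct q\|_2/\|\vct q\|_2 .
\end{equation}
Two vectors $\vct u,\vct v\in\R^m$ are \emph{consistent} if $u_iv_i\ge0$ for all $i$, or equivalently if $|u_i-v_i|\le|u_i+v_i|$ for all $i$.

We take for granted the Chernoff and Hoeffding bounds \cite{Hoeffding}: if $X$ is binomial with $m$ trials and mean $\mu$, then
\[
\Prob(X\le\mu/2)\le e^{-\mu/8}\qquad\text{and}\qquad\Prob(|X-\mu|>\gamma m)\le2e^{-2\gamma^2m}\quad(\gamma>0).
\]

The main proof rests on two lemmas. The first concerns fixed vectors.

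\begin{lemma}\label{lem:fixed}
Let $\A$ be an $m\times d$ Gaussian matrix and let $\vct p,\vct q\in\R^d$ be unit vectors.
\begin{itemize}
\item[(a)] With probability at least $1-2e^{-m/2}$, we have $\|\A\vct p\|_1\ge m/4$ and $\|\A\vct p\|_2\le2\sqrt m$.
\item[(b)] Suppose that $\|\vct p-\vct q\|_2\ge\theta$, where $0<\theta\le1$. With probability at least $1-e^{-\theta m/144}$, all consistent $\vct u,\vct v\in\R^m$ satisfy
\[
\|\A\vct p-\vct u\|_2+\|\A\vct q-\vct v\|_2\ge\theta^{3/2}\sqrt m/24 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $\E e^{-4|g|}\le(2\pi)^{-1/2}\int e^{-4|t|}\,dt<1/5$ and $\E e^{g^2/4}=\sqrt2$. By Markov's inequality the two claims fail with probabilities at most $(e/5)^m$ and $(\sqrt2/e)^m$. Each is less than $e^{-m/2}$.

(b) Call an index $i$ good if $|(\A(\vct p-\vct q))_i|\ge\theta$ and $|(\A(\vct p+\vct q))_i|\le\theta/2$. These two Gaussian variables are independent because $\vct p-\vct q\perp\vct p+\vct q$. Their standard deviations are at least $\theta$ and at most $2$, respectively. So each index is good with probability at least
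\[
\Prob(|g|\ge1)\,\Prob(|g|\le\theta/4)\ge0.3\cdot0.19\,\theta\ge\theta/18 .
\]
By Chernoff's bound, with the stated probability there are at least $\theta m/36$ good indices. Put $\vct f=\A\vct p-\vct u$ and $\vct h=\A\vct q-\vct v$. At a good index, consistency gives
\[
\theta/2\le|u_i-v_i+f_i-h_i|-|u_i+v_i+f_i+h_i|\le2(|f_i|+|h_i|).
\]
Hence $\|\vct f\|_2+\|\vct h\|_2\ge(\theta/4)\sqrt{\theta m/36}$.
\end{proof}

The second lemma approximates a vector and its measurements at the same time. Here the matrix is deterministic.

\begin{lemma}\label{lem:maurey}
Let $\Q$ be the set of averages of $k$ elements, repetitions allowed, of $V=\{0,\pm\sqrt s\,\vct e_1,\dots,\pm\sqrt s\,\vct e_d\}$. Suppose that the columns of $\A\in\R^{m\times d}$ have Euclidean norm at most $2\sqrt m$. Then for each $\vct v\in\R^d$ with $\|\vct v\|_1\le\sqrt s$ there is a $\vct q\in\Q$ such that
\[
\|\vct v-\vct q\|_2^2+\tfrac1m\|\A(\vct v-\vct q)\|_2^2\le5s/k .
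\]
\end{lemma}

\begin{proof}
As $\vct v$ lies in the convex hull of $V$, it is the mean of a random element $\vct Z$ of $V$. Let $\vct q$ be the average of $k$ independent copies of $\vct Z$. Variances add, so the left side has expectation at most $\frac1k\E\big(\|\vct Z\|_2^2+\frac1m\|\A\vct Z\|_2^2\big)\le5s/k$. Some outcome is no larger than the expectation.
\end{proof}

\section{Main results}

We treat the linear program first and the constant threshold second. The two parts are independent.

\subsection{Augmented convex programming}

\begin{theorem}\label{thm:main}
Let $\tau,R>0$ and $0<\delta\le\tau/2$, and put $M=\sqrt{R^2+\tau^2}$. Suppose that
\[
m\ge C\,(M/\delta)^4\,s\log(2n/s).
\]
Then the following holds with probability at least $1-3\exp(-c\delta m/M)$. For every effectively $s$-sparse $\vct x\in\R^n$ with $\|\vct x\|_2\le R$, the program \eqref{LP} is feasible, and each of its solutions satisfies $t^\sharp>0$ and
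\[
\|\tau\vct x^\sharp/t^\sharp-\vct x\|_2\le2M\delta/\tau .
\]
\end{theorem}

This implies Theorem \ref{thm:KSW}, because $(M/\delta)\log(2n/s)\ge2\log2>1$. We begin with the corresponding statement without shifts, in a form that is invariant under scaling.

\begin{prop}\label{prop:dir}
Let $1\le s\le d$ and $0<\eta\le1$, and let $\A$ be an $m\times d$ Gaussian matrix with $m\ge C\eta^{-4}s\log(2d/s)$. With probability at least $1-3e^{-c\eta m}$, the following holds for every effectively $s$-sparse $\vct w\ne0$. We have $\A\vct w\ne0$, and $\|\uv z-\uv w\|_2\le\eta$ for every $\vct z\ne0$ such that
\begin{equation}\label{better}
\A\vct z\text{ and }\A\vct w\text{ are consistent}\qquad\text{and}\qquad
\frac{\|\A\vct z\|_1}{\|\vct z\|_1}\ge\frac{\|\A\vct w\|_1}{\|\vct w\|_1}.
\end{equation}
\end{prop}

\begin{proof}
Put $\rho=\eta^{3/2}/2000$ and $k=\lceil5s/\rho^2\rceil$, and let $\Q$ be the set in Lemma \ref{lem:maurey}.

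\smallskip\noindent{\bf Step (I): the union bound.} Counting multisets and using $k\ge s$, we get
\[
|\Q|\le\binom{2d+k}{k}\le\Big(\frac{3ed}{s}\Big)^k\le\Big(\frac{2d}{s}\Big)^{4k}.
\]
Apply Lemma \ref{lem:fixed}(a) to $\uv p$ for each nonzero $\vct p\in\Q$. Apply Lemma \ref{lem:fixed}(b), with $\theta=\eta/2$, to $\uv p,\uv q$ for all nonzero $\vct p,\vct q\in\Q$ with $\|\uv p-\uv q\|_2\ge\eta/2$. The total failure probability is at most $3|\Q|^2e^{-\eta m/288}$. Since $k=O(s\eta^{-3})$, this is at most $3e^{-\eta m/576}$ when $C$ is large. Fix an $\A$ for which all these conclusions hold. Its columns have norm at most $2\sqrt m$, because $\sqrt s\,\vct e_j\in\Q$.

\smallskip\noindent{\bf Step (II): approximation.} Let $\vct w,\vct z$ be as in the statement, and rescale them so that $\|\vct w\|_2=1$ and $\|\vct z\|_1=\|\vct w\|_1\le\sqrt s$. Lemma \ref{lem:maurey} gives $\vct p,\vct q\in\Q$ with
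\[
\|\vct w-\vct p\|_2,\ \|\vct z-\vct q\|_2\le\rho,\qquad
\|\A(\vct w-\vct p)\|_2,\ \|\A(\vct z-\vct q)\|_2\le\rho\sqrt m .
\]
By part (a), by \eqref{better}, and by the inequality $\|\cdot\|_1\le\sqrt m\,\|\cdot\|_2$ on $\R^m$,
\begin{equation}\label{chain}
2\|\vct q\|_2+\rho\ \ge\ \frac{\|\A\vct z\|_1}{m}\ \ge\ \frac{\|\A\vct w\|_1}{m}\ \ge\ \frac{\|\vct p\|_2}{4}-\rho\ \ge\ \frac{1-5\rho}{4}.
\end{equation}
Thus $\|\vct p\|_2,\|\vct q\|_2\ge1/10$. The last two inequalities do not involve $\vct z$, and they show that $\A\vct w\ne0$.

\smallskip\noindent{\bf Step (III): consistency.} The vectors $\vct u=\A\vct w/\|\vct p\|_2$ and $\vct v=\A\vct z/\|\vct q\|_2$ are consistent, and
\[
\|\A\uv p-\vct u\|_2+\|\A\uv q-\vct v\|_2\le20\rho\sqrt m<(\eta/2)^{3/2}\sqrt m/24 .
\]
By part (b), this is possible only if $\|\uv p-\uv q\|_2<\eta/2$. Now \eqref{normalize} gives $\|\uv z-\uv w\|_2\le\eta/2+40\rho\le\eta$.
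\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\A$ be the Gaussian matrix with rows $(\vct a_i,b_i/\tau)$. Apply Proposition \ref{prop:dir} with $d=n+1$, sparsity $s+1$ and $\eta=\delta/M$. This is allowed, since $(s+1)\log\frac{2(n+1)}{s+1}\le2s\log\frac{2n}{s}$.

By Cauchy--Schwarz, $\vct w=(\vct x,\tau)$ is effectively $(s+1)$-sparse. Hence $\A\vct w\ne0$, and $m\vct w/\|\A\vct w\|_1$ is feasible for \eqref{LP}. A solution $\vct z=(\vct x^\sharp,t^\sharp)$ has no larger $\ell_1$ norm than this vector, so it satisfies \eqref{better}. Therefore $\uv z=\uv w+(\vct h,\xi)$ with $\|(\vct h,\xi)\|_2\le\eta$. The last coordinate $t$ of $\uv z$ is at least $\tau/M-\eta\ge\tau/(2M)$, and so
\[
\Big\|\frac{\tau\vct x^\sharp}{t^\sharp}-\vct x\Big\|_2=\frac{\|\tau\vct h-\xi\vct x\|_2}{t}\le\frac{\tau\|\vct h\|_2+R|\xi|}{t}\le\frac{M\eta}{t}\le\frac{2M\delta}{\tau}.\qedhere
\]
\end{proof}

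\begin{remark}[No shifts]
For the same reason, every solution of the program of \cite{PV} satisfies \eqref{better}. Proposition \ref{prop:dir} thus contains the theorem of Plan and Vershynin in the form quoted in \cite[Theorem 1]{KSW}.
\end{remark}

\begin{remark}[Rate]
The error in Theorem \ref{thm:main} decays like $m^{-1/4}$, against $m^{-1/5}$ in Theorem \ref{thm:KSW}. We do not claim this rate as new. Longer arguments reach $m^{-1/3}$ up to logarithms \cite{OR,CKLG}, and that exponent is optimal in general for effectively sparse signals \cite{CMY}.
\end{remark}

\subsection{Norm estimation from the empirical distribution function}

Now let $y_i=\sign(\ip{\vct a_i,\vct x}-\tau)$, and let $F_m(\vct x)$ be the fraction of indices with $y_i=-1$. Its expectation is $F(\vct x)=\Phi(\tau/\|\vct x\|_2)$, with $F(0)=1$. The estimator of \cite{KSW} inverts this relation:
\[
\Lambda(\vct x)=\frac{\tau}{\Phi^{-1}(F_m(\vct x))}=\frac{\tau}{\sqrt2\,\erf^{-1}(2F_m(\vct x)-1)} .
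\]

\begin{theorem}\label{thm:edf}
Let $0<\tau\le r\le R$ and $0<\delta\le R$, and put $\gamma=\tau\delta/(12R^2)$.
\begin{itemize}
\item[(a)] For each fixed $\vct x$ with $r\le\|\vct x\|_2\le R$, we have $|\Lambda(\vct x)-\|\vct x\|_2|\le\delta$ with probability at least $1-2e^{-2\gamma^2m}$.
\item[(b)] Let $s\le n$ be a positive integer, and suppose that $m\ge8\gamma^{-2}s\log\big(180n/(s\gamma^2)\big)$. With probability at least $1-2e^{-\gamma^2m/4}$, the same bound holds for all $\vct x$ with $r\le\|\vct x\|_2\le R$ that have at most $s$ nonzero coordinates.
\end{itemize}
\end{theorem}

\begin{proof}
{\bf Step (I): inversion.} We show that $|F_m(\vct x)-F(\vct x)|\le\gamma$ implies the error bound. Put $u=\tau/\|\vct x\|_2\le1$, and note that $6\gamma\le u/2$. The Gaussian density decreases on $[0,\infty)$. Its means over $[u-6\gamma,u]$ and $[u,u+6\gamma]$ are therefore at least its mean over $[1,3/2]$, which is $0.18\ldots>1/6$. Hence $v=\Phi^{-1}(F_m(\vct x))$ satisfies $|v-u|\le6\gamma\le u/2$, and
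\[
\big|\Lambda(\vct x)-\|\vct x\|_2\big|=\frac{\tau|v-u|}{uv}\le\frac{12\gamma\tau}{u^2}=\frac{\delta\|\vct x\|_2^2}{R^2}\le\delta .
\]
Part (a) now follows from Hoeffding's inequality.

\smallskip\noindent{\bf Step (II): test points.} For a set $S$ of $s$ coordinates, consider the $m+2s$ equations $\ip{\vct a_i,\vct z}=\tau$ ($i\le m$) and $z_j=\pm R$ ($j\in S$) in the unknown $\vct z\in\R^S$. For each choice of $S$ and of at most $s$ of these equations, call the solution of least Euclidean norm a \emph{test point}; take $0$ if there is no solution. The number of choices is $N\le(en/s)^s(3em/s)^s$. Since $\log(m/s)\le\gamma^2m/(8s)+\log(8/\gamma^2)$ and $24e^2<180$, the hypothesis gives $\log N\le\gamma^2m/4$.

Fix one choice, with test point $\vct z$. Replace the at most $s$ vectors $\vct a_i$ that define $\vct z$ by independent copies. The resulting $m$ vectors are independent of $\vct z$, and almost surely none has inner product exactly $\tau$ with it. Apply Hoeffding's inequality to them with deviation $\gamma/2$, conditionally on $\vct z$. Undoing the replacement changes a count by at most $s\le\gamma m/2$. So, outside an event of probability $2Ne^{-\gamma^2m/2}\le2e^{-\gamma^2m/4}$, all test points satisfy
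\begin{equation}\label{test}
\tfrac1m\#\{i:\ip{\vct a_i,\vct z}<\tau\}\ge F(\vct z)-\gamma,\qquad
\tfrac1m\#\{i:\ip{\vct a_i,\vct z}\le\tau\}\le F(\vct z)+\gamma .
\end{equation}

\smallskip\noindent{\bf Step (III): arbitrary signals.} An admissible $\vct x$ with support in $S$ lies in the polytope
\[
P=\{\vct z\in[-R,R]^S:\ y_i(\ip{\vct a_i,\vct z}-\tau)\ge0\text{ for all }i\}.
\]
The norm attains its maximum on $P$ at a vertex $\vct z_+$, which is a test point. The minimizer $\vct z_-$ is a test point too. Indeed, the constraints that are tight at $\vct z_-$ define an affine space, at most $s$ of them suffice to define it, and $\vct z_-$ minimizes the norm on this space locally and hence globally. For $\vct z\in P$, the value $F_m(\vct x)$ lies between the two fractions in \eqref{test}. As $F$ decreases with the norm,
\[
F(\vct x)-\gamma\le F(\vct z_-)-\gamma\le F_m(\vct x)\le F(\vct z_+)+\gamma\le F(\vct x)+\gamma .
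\]
Step (I) completes the proof.
\end{proof}

\begin{remark}[Comparison with \cite{KSW}]\label{rem:edf}
With $\tau=r$, part (a) has failure probability at most $\varepsilon$ once $m\ge72R^4r^{-2}\delta^{-2}\log(2/\varepsilon)$. This gives \cite[Theorem 10]{KSW}, where the constant is $4\pi e^2>72$.

With $\tau=3r/5$ and $L=nR^2/(s\delta r)$, we have $180n/(s\gamma^2)\le72000L^2$. So part (b) applies once $m\ge CR^4r^{-2}\delta^{-2}s\log\max\{L,2\}$, and it fails with probability at most $2\exp(-\delta^2r^2m/(1600R^4))$. This is \cite[Theorem 11]{KSW}, except that the logarithm is printed there as $\log L$. Some such correction near $L=1$ is necessary. For $s=n$ and $r=R=\delta=1$, the printed condition allows every $m$. If $m$ is a fixed multiple of $5$ and $n\to\infty$, then with probability tending to one every sign pattern comes from a unit vector. A pattern with $F_m=3/5$ gives $\Lambda>2$.
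\end{remark}

\begin{remark}[Norm and direction together]
As in \cite[Corollary 12]{KSW}, one can take $\Lambda$ from one batch of measurements and a direction $\uv z$ from a second, unshifted batch. Theorem \ref{thm:edf} and Proposition \ref{prop:dir} with $\eta=\delta/R$ then give $\|\Lambda\uv z-\vct x\|_2\le|\Lambda-\|\vct x\|_2|+R\|\uv z-\uv x\|_2\le2\delta$.
\end{remark}

\section{Conclusions}

Both uniform guarantees of \cite{KSW} follow from tail bounds at finitely many points. For the linear program these points are averages of signed coordinate vectors, and a variance computation carries the bounds to all effectively sparse signals. For the norm estimator they are the shortest and longest vectors of the quantization cells, and monotonicity carries the bounds to all sparse signals.

\end{document}
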